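\documentclass[a4paper,11pt,fleqn]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}

\newcommand{\KL}{\mathsf{KL}}
\newcommand{\M}{\mathsf R}
\newcommand{\Cs}{\mathsf C}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\scalarp}[1]{\langle#1\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{\sffamily Unbounded Potentials and Dimension-Free Convergence\\ of Batch Greenkhorn with Three or More Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Explicit convergence rates for the Sinkhorn and Greenkhorn algorithms are usually derived from a bound on the dual potentials in terms of the cost. Kostic, Salzo and Pontil asked for explicit bounds on the potentials of batch Greenkhorn with three or more marginals. We prove that no bound in terms of the cost exists. For every fixed choice of batch sizes, including plain Greenkhorn, the potentials can be arbitrarily large while the cost is arbitrarily small. With batches of size at least two, they can grow logarithmically in the support size. We also give an explicit upper bound, which necessarily involves the marginals. Finally, we show that large potentials do not slow the algorithm down. An entropy inequality yields a linear rate and an iteration complexity for all numbers of marginals and all batch sizes. Measured per cycle, the rate depends neither on the support sizes nor on the number of marginals, and among bounds valid from every starting point it is optimal up to a universal constant.
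\end{abstract}

\section{Introduction}

Multimarginal optimal transport asks for the cheapest coupling of $m$ probability distributions, and arises in the computation of barycenters, in fluid dynamics and in quantum chemistry \cite{PC2019}. Its entropic regularization (RMOT) is commonly solved by rescaling slices of a tensor until the marginals are correct. The Sinkhorn algorithm corrects a whole marginal at each step, and Greenkhorn corrects the single worst entry. The batch Greenkhorn algorithm of Kostic, Salzo and Pontil \cite{KSP2021} lies in between: it corrects the worst batch of at most $\tau_k$ entries of one marginal $k$.

The usual analysis of these methods first bounds the logarithms of the scaling factors, called potentials, by a multiple of $\kappa=\norm{\Cs}_\infty/\eta$. Here $\Cs$ is the cost and $\eta$ is the regularization parameter. It then uses convexity of the dual problem on the resulting bounded set. In this paper we show that the first step is false for greedy partial updates as soon as $m\ge3$, and we provide an analysis that does without it.

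\paragraph{Related work.}
Greenkhorn was introduced for $m=2$ in \cite{AWR2017}. The sharper complexity bounds for Sinkhorn and Greenkhorn in \cite{DGK2018,LHJ2019,LYW2023} all use bounds on the potentials. So do the results on multimarginal Sinkhorn with greedy \cite{LHCJ2022} and cyclic \cite{DG2020,Car2022} selection. For batch Greenkhorn, \cite{KSP2021} proves a contraction factor
\begin{equation}\label{eq:old}
1-\frac{e^{-2\kappa-3M_1}}{b_\tau-1},\qquad b_\tau=\sum_{k=1}^m\lceil n_k/\tau_k\rceil,
\end{equation}
where the $n_k$ are the support sizes and $M_1$ bounds the sum of the potentials along the iterations. It also proves an iteration complexity in terms of a similar constant $M_2$. One may take $M_1=6\kappa$ when $m=2$, and $M_1=(4m-3)\kappa$ when all batches are full. Bounding the potentials in the remaining case is the problem left open in \cite[Section~5]{KSP2021}, and we know of no later work on it. For the unregularized problem, other methods now have better guarantees than scaling \cite{ASA2026}. Our subject is the scaling iteration at fixed $\eta$.

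\paragraph{Contribution.}
Sec.~\ref{sec:alg} recalls the algorithm. Sec.~\ref{sec:pot} contains the main result, Theorem~\ref{thm:main}: for every $m\ge3$, every $\tau$ and every $\kappa>0$, neither $M_1$ nor $M_2$ is bounded by a function of $(m,\tau,\kappa)$. The examples work for every tie-breaking rule and every normalization of the potentials. Theorem~\ref{thm:upper} gives an explicit bound once the marginals are allowed to enter. In Sec.~\ref{sec:conv} we obtain the guarantees that a bound on the potentials was meant to provide. We prove the contraction factor $1-e^{-\kappa}/b_\tau$ in all cases, together with a matching lower bound and an iteration complexity linear in $\kappa/\varepsilon$.

\paragraph{Notation.}
The $k$-th marginal is a positive probability vector $a_k$ on a set $X_k$ of $n_k$ \emph{atoms}. The sets $X_1,\dots,X_m$ are disjoint, so for $x\in X_k$ we may write $a(x)$ for the \emph{weight} $a_k(x)$, and similarly for other families of vectors. Tensors are indexed by $j\in X_1\times\dots\times X_m$, and $\M_k\pi$ is the $k$-th marginal of $\pi$. We set $(\oplus_kv_k)_j=\sum_kv_k(j_k)$ and $(\otimes_kv_k)_j=\prod_kv_k(j_k)$. Other products and functions act entrywise. Finally,
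\[
\KL(p,q)=\sum_i\Big(p_i\log\frac{p_i}{q_i}-p_i+q_i\Big),\qquad \psi(g)=e^g-1-g .
\]

\section{Entropic RMOT and greedy KL projections}\label{sec:alg}

Let $\Cs\ge0$ be a cost tensor, let $\eta>0$, and put $c=\Cs/\eta$. To \emph{potentials} $v=(v_1,\dots,v_m)$ we associate
\begin{equation}\label{eq:piv}
\pi(v)=\exp\big(-c+\oplus_kv_k\big)\,\otimes_ka_k .
\end{equation}
The solution $\pi^\star$ of RMOT minimizes $\scalarp{\Cs,\pi}+\eta\sum_j\pi_j(\log\pi_j-1)$ among the couplings of $a_1,\dots,a_m$. It is the only coupling of the form \eqref{eq:piv}, and it is the KL projection of every $\pi(v)$ onto the set of couplings \cite{Csi1975,KSP2021}.

Write $r_k=\M_k\pi(v)$. For $x\in X_k$ let
\begin{equation}\label{eq:g}
g(x)=\log\frac{r(x)}{a(x)}=v(x)+\log\sum_{j:\,j_k=x}e^{-c_j}\prod_{l\ne k}a(j_l)e^{v(j_l)} .
\end{equation}
To \emph{update} $x$ is to replace $v(x)$ by $v(x)-g(x)$. This sets $g(x)$ to zero and leaves $g$ unchanged on the rest of $X_k$. The \emph{gain} of $x$ is $a(x)\psi(g(x))=\KL(a(x),r(x))$, and the gain of a set of atoms is the sum of their gains.

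Fix batch sizes $\tau=(\tau_1,\dots,\tau_m)$ with $1\le\tau_k\le n_k$. Batch Greenkhorn starts at $v^0=0$ and proceeds as follows:
\begin{equation}\label{eq:alg}
\begin{array}{l}
\text{for } t=0,1,\dots\\
\left\lfloor\begin{array}{l}
\text{choose $k_t$ and $L_t\subset X_{k_t}$ with $\abs{L_t}\le\tau_{k_t}$ and with maximal gain,}\\
\text{obtain $v^{t+1}$ from $v^t$ by updating the atoms of $L_t$.}
\end{array}\right.
\end{array}
\end{equation}
Greenkhorn is the case $\tau=(1,\dots,1)$. A \emph{run} is any sequence generated by \eqref{eq:alg}, with ties broken arbitrarily. We put $\pi^t=\pi(v^t)$ and $\delta_t=\KL(\pi^\star,\pi^t)$, and we write $\theta_t^2$, with $\theta_t\ge0$, for the gain of $L_t$. Since
\begin{equation}\label{eq:dual}
\KL(\pi^\star,\pi(v))=\text{const}+\norm{\pi(v)}_1-\sum_k\scalarp{a_k,v_k},
\end{equation}
every choice of batches, greedy or not, satisfies
\begin{equation}\label{eq:pyth}
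\delta_t-\delta_{t+1}=\theta_t^2 .
\end{equation}

\section{Growth of the potentials}\label{sec:pot}

We measure the size of the potentials along a run by
\[
M=\sup_{t\ge0}\ \norm{\oplus_kv_k^t}_\infty .
\]
This number depends only on the tensors $\pi^t$, so it cannot be reduced by adding to the $v_k^t$ constants that sum to zero. The constants of \cite{KSP2021} satisfy $M_1\ge M$ and $M_2\ge\sup_t\sum_k\norm{v_k^t-v_k^\star}_\infty\ge M/2$, where $v^\star$ are optimal potentials.

\begin{theorem}\label{thm:main}
Let $m\ge3$ and $\kappa>0$, and let $\tau_1,\dots,\tau_m$ be positive integers.
\begin{enumerate}[label={\rm(\roman*)}]
\item For every $R>0$ there are marginals and a cost with $0\le\Cs/\eta\le\kappa$ such that every run of \eqref{eq:alg} has $M\ge R$. The cost can be chosen to depend on $j_1$ only.
\item Suppose that at least two of the $\tau_k$ are larger than $1$. For all sufficiently large $n$ there are marginals with at most $n$ atoms each, and a cost with $0\le\Cs/\eta\le\kappa$, such that every run of \eqref{eq:alg} has
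\[
M\ge\frac{\min\{\kappa,1\}}{100}\,\log n .
\]
\end{enumerate}
\end{theorem}

The two parts are proved in Appendices~\ref{app:unb} and~\ref{app:log}. Together with \cite{KSP2021}, they show that for fixed batch sizes the potentials are bounded uniformly in the marginals if and only if $m=2$. In case (ii) the factor $e^{3M_1}$ in \eqref{eq:old} is at least a positive power of $n$.

\begin{remark}
Both examples work like a ratchet. The first marginal contains groups of lighter and lighter atoms, whose costs alternate between two values. A group that has not yet been updated pulls the rest of $v_1$ towards its own value, so that $v_1$ swings back and forth. Since the total mass stays close to one, $v_2+v_3$ must compensate each swing. We arrange for $v_2$ to compensate the downward swings and for $v_3$ to compensate the upward ones. Then $v_2$ and $v_3$ drift apart, and an atom too light to be selected is left behind. With two marginals, a single potential would compensate both swings and there would be no drift.
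\end{remark}

A bound on the potentials must therefore involve the marginals. The next result, proved in Appendix~\ref{app:rate}, provides one. Let $\bar a_\tau$ be the largest total weight of a set $L\subset X_k$ with $\abs L\le\tau_k$, over all $k$.

\begin{theorem}\label{thm:upper}
Let $m\ge2$ and $\kappa=\norm{\Cs}_\infty/\eta$. Every run of \eqref{eq:alg} satisfies
\[
(\forall\,t)(\forall\,k)\quad\norm{v_k^t}_\infty\le13\,e^{3\kappa/2}\sqrt{\kappa\,\bar a_\tau b_\tau}.
\]
\end{theorem}

\begin{remark}
For uniform marginals with a common support size and a common batch size, $\bar a_\tau b_\tau\le2m$. If every batch size is at least a fraction $q$ of its support size, then $\bar a_\tau b_\tau\le m\lceil1/q\rceil$. In both situations the bound is free of the dimension.
\end{remark}

\section{Convergence theory without bounds on the potentials}\label{sec:conv}

In this section $m\ge2$ and $\kappa=\norm{\Cs}_\infty/\eta$. We replace strong convexity on a bounded set by two inequalities that hold for all potentials. The proofs are in Appendix~\ref{app:rate}.

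\begin{proposition}\label{prop:ent}
Let $v$ be arbitrary and put $D_k=\KL(a_k,\M_k\pi(v))$. Then
\[
\KL(\pi^\star,\pi(v))\le e^\kappa\sum_{k=1}^mD_k
\quad\text{and}\quad
\KL(\pi^\star,\pi(v))\le\sum_{k=1}^m\big(D_k+\kappa\sqrt{2D_k}\big).
\]
\end{proposition}

\begin{theorem}\label{thm:rate}
For all batch sizes, and from any initial potentials, the iteration \eqref{eq:alg} satisfies
\begin{equation}\label{eq:rate}
(\forall\,t\in\N)\quad\KL(\pi^\star,\pi^t)\le\Big(1-\frac{e^{-\kappa}}{b_\tau}\Big)^t\,\KL(\pi^\star,\pi^0).
\end{equation}
If $v^0=0$ and $0<\varepsilon\le1$, the first $t$ with $\max_k\norm{a_k-\M_k\pi^t}_1\le\varepsilon$ satisfies
\begin{equation}\label{eq:iter}
t\le m\,\max_k\Big\lceil\frac{n_k}{\tau_k}\Big\rceil\Big(1+2\log\frac1\varepsilon+\frac{6\kappa}{\varepsilon}\Big).
\end{equation}
\end{theorem}

\begin{proposition}\label{prop:lower}
Let $\kappa>0$, and fix a common support size $n\ge2$ and a common batch size. There are marginals, a cost with $\norm{\Cs}_\infty/\eta=\kappa$ and initial potentials with $\delta_0>0$ such that every sequence of batches, greedy or not, has $\delta_t\ge\delta_0/5$ for all $t\le b_\tau e^\kappa/66$.
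\end{proposition}

\begin{remark}
As in \cite{KSP2021}, call $b_\tau$ steps a cycle. By \eqref{eq:rate}, $e^\kappa\log(1/\varepsilon)$ cycles reduce the error by the factor $\varepsilon$. The explicit results of \cite{KSP2021} have $e^{20\kappa}$ in place of $e^\kappa$ when $m=2$, and $e^{(12m-7)\kappa}$ for full batches. The bound of \cite{Car2022} for cyclic Sinkhorn is also exponential in $m\kappa$. For $m\ge3$ and partial batches, Theorem~\ref{thm:main} shows that no estimate of $M_1$ or $M_2$ could have given dimension-free bounds such as \eqref{eq:rate} and \eqref{eq:iter}.
\end{remark}

\section{Conclusions, limitations and future work}

With three or more marginals, the potentials of batch Greenkhorn are not controlled by the cost, although its rate of convergence per cycle is. We have not determined the exact worst-case growth of the potentials. For fixed $m$, $\tau$ and $\kappa$ as in Theorem~\ref{thm:main}(ii), it lies between the orders $\log n$ and $\sqrt n$. For plain Greenkhorn our proof gives unboundedness without a rate of growth. The examples use weights of very different sizes, and we do not claim that they are typical. Finally, Proposition~\ref{prop:lower} uses initial potentials close to the solution, so it does not exclude better behavior from $v^0=0$.

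\appendix
\section*{Appendices}

Appendix~\ref{app:rate} proves the results of Sec.~\ref{sec:conv} and Theorem~\ref{thm:upper}. Appendix~\ref{app:unb} sets up the counterexamples and proves Theorem~\ref{thm:main}(i). Appendix~\ref{app:log} proves Theorem~\ref{thm:main}(ii).

\section{Entropy inequalities and their consequences}\label{app:rate}

We use three standard facts. First, if $p$ is a probability vector and $q>0$ has mass $s$, then
\begin{equation}\label{eq:mass}
\KL(p,q)=\psi(\log s)+\KL(p,q/s).
\end{equation}
Second, Pinsker's inequality for positive vectors reads $\norm{p-q}_1^2\le(\frac23\norm p_1+\frac43\norm q_1)\KL(p,q)$. With $\ell=\norm{p-q}_1$ it gives
\begin{equation}\label{eq:pinsker}
\ell^2\le\big(2\norm p_1+\tfrac43\ell\big)\KL(p,q),\qquad
\ell\le\sqrt{2\norm p_1\KL(p,q)}+\tfrac43\KL(p,q).
\end{equation}
Third, we need the length estimate of {\L}ojasiewicz type
\begin{equation}\label{eq:loj}
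E'\ge0,\quad\theta^2\le E-E',\quad E\le B\theta^2\quad\Longrightarrow\quad\theta\le2\sqrt B\,(\sqrt E-\sqrt{E'}),
\end{equation}
which follows from $E-E'\le2\sqrt E(\sqrt E-\sqrt{E'})$. With \eqref{eq:pyth} it yields
\begin{equation}\label{eq:length}
\delta_t\le B\theta_t^2\ \text{ for all }t\ge s\quad\Longrightarrow\quad\sum_{t\ge s}\theta_t\le2\sqrt{B\delta_s}.
\end{equation}

We also record two consequences of $0\le c\le\kappa$. If $v^0=0$, then $\delta_0\le\KL(\otimes_ka_k,\pi^0)\le\kappa$. Moreover, with $Z_k=\scalarp{a_k,e^{v_k}}$, formula \eqref{eq:g} can be written as
\begin{equation}\label{eq:chi}
r(x)=a(x)e^{v(x)}\chi(x)\prod_{l\ne k}Z_l\qquad(x\in X_k),
\end{equation}
where $\chi(x)\in[e^{-\kappa},1]$ does not depend on $v_k$.

The next proof starts with a comparison of variances in the manner of Holley and Stroock \cite{HS1987}. It then turns a variance inequality valid for all potentials into an entropy inequality. The same principle, for inequalities in the opposite direction, underlies entropic independence \cite{AJKPV2021}.

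\begin{proof}[Proof of Proposition~\ref{prop:ent}]
A probability tensor $\pi$ of the form \eqref{eq:piv} equals $f\nu$, where $\nu$ is a product probability and $f_0\le f\le e^\kappa f_0$ for some constant $f_0$. A variance is a minimum of second moments, so for all $u_1,\dots,u_m$,
\begin{equation}\label{eq:var}
\Var_\pi(\oplus_ku_k)\ge f_0\Var_\nu(\oplus_ku_k)=f_0\sum_k\Var_\nu(u_k)\ge e^{-\kappa}\sum_k\Var_\pi(u_k).
\end{equation}

By \eqref{eq:mass} we may assume that $\pi=\pi(v)$ has mass one. Put $h_k=a_k-r_k$ and $a_k^\omega=r_k+\omega h_k$ for $\omega\in[0,1]$. The KL projection of $\pi$ onto the couplings of $(a_k^\omega)_k$ has the form $\pi_\omega=\pi e^{U_\omega}$ with $U_\omega=\oplus_ku_k^\omega$. It joins $\pi$ to $\pi^\star$. Let $\M=(\M_1,\dots,\M_m)$. The map $U\mapsto\M(\pi e^U)$, from the range of $\M^*$ to the range of $\M$, has an invertible differential. Hence $U_\omega$ is smooth in $\omega$, and the $u_k^\omega$ can be chosen smooth too.

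Set $\mathcal G(\omega)=\KL(\pi_\omega,\pi)$ and $\mathcal F(\omega)=\sum_k\KL(a_k^\omega,r_k)$. Both functions vanish at $0$ together with their derivatives. Since $\dot\pi_\omega=\pi_\omega\dot U_\omega$ has marginals $h_k$ and mass zero,
\[
\mathcal G'=\sum_k\scalarp{u_k^\omega,h_k},\qquad
\mathcal G''=\sum_k\scalarp{\dot u_k^\omega,h_k}=\Var_{\pi_\omega}(\dot U_\omega).
\]
Also $\mathcal F'=\sum_k\scalarp{\log(a_k^\omega/r_k),h_k}$ and $\mathcal F''=\sum_x h(x)^2/a^\omega(x)$. Each $h_k$ sums to zero, so the Cauchy--Schwarz inequality and \eqref{eq:var} give
\[
(\mathcal G'')^2\le\mathcal F''\sum_k\Var_{\pi_\omega}(\dot u_k^\omega)\le e^\kappa\mathcal F''\mathcal G''.
\]
Thus $\mathcal G''\le e^\kappa\mathcal F''$, and integrating twice proves the first inequality.

By \eqref{eq:chi}, $u_k^\omega-\log(a_k^\omega/r_k)$ is within $\kappa$ of a constant. Therefore $\mathcal G'\le\mathcal F'+\kappa\sum_k\norm{h_k}_1$. Integrating and using $\norm{h_k}_1\le\sqrt{2D_k}$ proves the second inequality.
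\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Partitioning $X_k$ into batches shows that $\KL(a_k,r_k^t)\le\lceil n_k/\tau_k\rceil\theta_t^2$. By Proposition~\ref{prop:ent},
\begin{equation}\label{eq:PL}
\delta_t\le e^\kappa b_\tau\theta_t^2,
\end{equation}
and \eqref{eq:rate} follows from \eqref{eq:pyth}.

For \eqref{eq:iter} we use an integral form of the counting argument of \cite{DGK2018}. We may assume $\kappa>0$. Put $\bar b=\max_k\lceil n_k/\tau_k\rceil$, $q_t=\max_k\KL(a_k,r_k^t)$ and $\varphi(q)=q+\kappa\sqrt{2q}$. Then $\delta_t-\delta_{t+1}\ge q_t/\bar b$ and $\delta_t\le m\varphi(q_t)$. As long as the stopping criterion fails, \eqref{eq:pinsker} gives $q_t\ge\bar q:=\varepsilon^2/4$, and so
\[
\int_{\delta_{t+1}}^{\delta_t}\frac{d\delta}{\max\{\bar q,\varphi^{-1}(\delta/m)\}}\ge\frac1{\bar b}.
\]
We sum over these steps and substitute $\delta=m\varphi(q)$. Since $\delta_0\le\kappa\le m\varphi(1/4)$, their number is at most
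\[
m\bar b\Big(\frac{\varphi(\bar q)}{\bar q}+\int_{\bar q}^{1/4}\frac{\varphi'(q)}q\,dq\Big)
\le m\bar b\Big(1+2\log\frac1\varepsilon+\frac{4\sqrt2\,\kappa}\varepsilon\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\ell_t=\sum_{x\in L_t}\abs{r^t(x)-a(x)}$. By \eqref{eq:pinsker}, \eqref{eq:length} and \eqref{eq:PL},
\[
\sum_t\ell_t\le\sqrt{2\bar a_\tau}\sum_t\theta_t+\tfrac43\delta_0\le\sqrt{8\kappa e^\kappa\bar a_\tau b_\tau}+\tfrac43\kappa .
\]
Jensen's inequality, \eqref{eq:dual} and $\delta_t\le\delta_0$ give
$\sum_k\log Z_k^t\ge\sum_k\scalarp{a_k,v_k^t}\ge-\norm{\pi^0}_1\ge-1$.
By \eqref{eq:chi}, step $t$ changes $\prod_kZ_k$ by at most $e^\kappa\ell_t$. Hence it changes $\log Z_{k_t}$ by at most $e^{1+\kappa}\ell_t$, and it leaves the other $Z_k$ unchanged. Initially all $Z_k$ equal $1$, and an update of $x\in X_k$ sets $v(x)=-\log\chi(x)-\sum_{l\ne k}\log Z_l$. Therefore $\norm{v_k^t}_\infty\le\kappa+e^{1+\kappa}\sum_s\ell_s$. We conclude using $\kappa\le\sqrt{\kappa e^\kappa}$ and $\bar a_\tau b_\tau\ge1$.
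\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Split each $X_k$ into two parts with at least $n/3$ atoms each. Give the first part total weight $1/m$ and the second $\nu=1-1/m$, uniformly within each part. Let $\phi_k$ be the indicator of the first part minus $1/m$. Put $S=\oplus_k\phi_k$ and $c=\kappa\mathbf 1_{\{S\ne0\}}$. The mass $Z$ of $\pi(0)$ is at least $\nu^{m-1}\ge1/e$, and
\[
S\,\pi(0)/Z=\lambda\,S\otimes_ka_k,\qquad\lambda:=e^{-\kappa}/Z\le e^{1-\kappa}.
\]
So $S$ has mean zero under $\pi(0)/Z$, and by symmetry this tensor has marginals $a_k$. Thus $\pi^\star=\pi(0)/Z$ and $\scalarp{\pi^\star,S^2}=\lambda\nu$.

Write $\pi^t=\pi^\star e^{U^t}$ with $U^t=\oplus_ku_k^t$. Start from $U^0=\epsilon S$ and let $\epsilon\downarrow0$. Because $\delta_t\le\delta_0\to0$, the following estimates are uniform in $t$ and in the batches. We have $\scalarp{\pi^\star,(U^t)^2}=(2+o(1))\delta_t$. Put
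\[
y_t=\scalarp{\pi^\star,SU^t}=\lambda\sum_k\scalarp{a_k,\phi_ku_k^t}.
\]
By Cauchy--Schwarz, $y_t^2\le(2+o(1))\lambda\nu\delta_t$, with equality at $t=0$. Every atom has $a(x)\phi(x)^2\le3\nu/(mn)$, so $\sum_{L_t}a\phi^2\le6\nu/b_\tau$. Also $\sum_{L_t}ag^2=(2+o(1))\theta_t^2$. Hence
\[
\abs{y_t-y_0}\le\lambda\sqrt{6\nu/b_\tau}\,\sqrt{(2+o(1))\,t\,\delta_0}=(1+o(1))\,y_0\sqrt{6\lambda t/b_\tau}.
\]
For $t\le b_\tau e^\kappa/66$ the last square root is at most $1/2$. So $\delta_t\ge(1/4-o(1))\delta_0$.
\end{proof}

\section{Unbounded potentials for every batch size}\label{app:unb}

\paragraph{Reduction to three marginals.}
Given an example with three marginals, add for each $k>3$ a uniform marginal on $\tau_kn_2+1$ atoms, on which the cost does not depend. Let $s$ be the current mass. While the new potentials are zero, a batch in a new marginal has gain at most $\tau_k\psi(\log s)/(\tau_kn_2+1)$. By \eqref{eq:mass}, some atom of $X_2$ has gain at least $\psi(\log s)/n_2$. So the new potentials never change, and the first three evolve as before. From now on $m=3$.

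\paragraph{Limits of runs.}
Fix the first $T$ batches. By \eqref{eq:g}, the potentials and gains up to time $T$ are continuous functions of the cost and the weights, even where some weights vanish. Maximality of a gain is preserved in the limit, and there are finitely many sequences of $T$ batches. Thus, along any convergent sequence of data and any associated runs, we can pass to a subsequence on which the first $T$ batches are constant. These batches, with atoms of vanishing weight removed, begin a run for the limiting data.

\paragraph{Separable instances.}
Fix $\beta$ with $\frac34\min\{\kappa,1\}<\beta<\min\{\kappa,1\}$ and $e^\beta$ rational. We call an instance \emph{separable} if its weights are rational and $c_j=c(j_1)\in\{0,\beta\}$. Then $\pi^\star=\otimes_ka_k$. Put $w=v-c$ on $X_1$ and $w=v$ on $X_2\cup X_3$. Define the \emph{levels} $\gamma=(\gamma_1,\gamma_2,\gamma_3)$ and their sum by
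\[
\gamma_k=\log\sum_{x\in X_k}a(x)e^{w(x)},\qquad\sigma=\gamma_1+\gamma_2+\gamma_3 .
\]
The tensor $\pi(v)=\otimes_k(a_ke^{w_k})$ has mass $e^\sigma$. For $x\in X_k$ we have $g(x)=w(x)+\sigma-\gamma_k$, and an update sets $w(x)$ to $\gamma_k-\sigma$. Moreover, using \eqref{eq:mass} for the second line,
\begin{align}
&\sum_{x\in X_k}\big(r(x)-a(x)\big)=e^\sigma-1\qquad(k=1,2,3),\label{eq:balance}\\
&\delta=\psi(\sigma)+\sum_k\sum_{x\in X_k}a(x)\psi(w(x)-\gamma_k)\le\sum_xa(x)\psi(g(x)).\label{eq:sep}
\end{align}
For a separable instance $I$, let $I^\tau$ be obtained by splitting each atom of $X_k$ into $\tau_k$ equal copies.

\begin{lemma}\label{lem:ties}
Along a run on a separable instance, two atoms with the same positive gain have the same weight and the same value of $g$. For every run of \eqref{eq:alg} on $I^\tau$ there is a run of Greenkhorn on $I$ with the same $\theta_t$ and $\gamma^t$, and with the same values of $w^t$ on each $X_k$, up to multiplicity.
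\end{lemma}

\begin{proof}
By induction all the numbers $e^{w(x)}$ and $e^{g(x)}$ are rational. Suppose $a\psi(g)=a'\psi(g')>0$. Then
\[
ag-a'g'=a(e^g-1)-a'(e^{g'}-1)
\]
is a rational number whose exponential is algebraic. Since $e$ is transcendental, both sides vanish. The function $(e^g-1)/g$ is strictly increasing, so $g=g'$ and $a=a'$.

Now suppose that, in each $X_k$, the multiset of pairs $(a,w)$ of $I^\tau$ is obtained by splitting that of a state of $I$. This holds initially. By the first claim, a best batch of $X_k$, if its gain is positive, consists of $\tau_k$ atoms with the same pair $(a,w)$. Its gain is that of a best atom of $X_k$ in $I$, and updating it corresponds to updating that atom.
\end{proof}

Call a separable instance \emph{generic} if no two atoms from different marginals have the same weight. By Lemma~\ref{lem:ties}, the multisets of pairs $(a,w^t)$, and hence the levels $\gamma^t$, are then the same for all runs of Greenkhorn.

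To \emph{extend} $I$ in $X_k$ is to multiply the weights on $X_k$ by $1-\mu$ and to add a group $G$ of $N$ atoms of weight $\mu/N$. If $k=1$, the new atoms receive a common cost, $0$ or $\beta$. The atoms of $I$ are called \emph{old}, and $n_I$ is their total number. For given $N$, all but finitely many rational $\mu\in(0,1)$ keep a generic instance generic. We use only such values.

\begin{proposition}\label{prop:levels}
The levels of Greenkhorn are not bounded uniformly over generic instances.
\end{proposition}

\begin{proof}
Suppose that $\norm{\gamma^t}_\infty\le R$ for all generic instances and all $t$. Then $\abs w\le2R+1$ and $\abs g\le4R+1$ throughout, so $\psi(g)$ is comparable to $g^2$ and $\abs{e^g-1}$ to $\abs g$. We write $A$ for constants that depend only on $R$. No atom has gain above $\theta_t^2$. Therefore, for every atom $x$,
\begin{equation}\label{eq:basic}
\begin{aligned}
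&\abs{r^t(x)-a(x)}\le A\sqrt{a(x)}\,\theta_t,\qquad
\sqrt{a(x)}\,\abs{w^{t+1}(x)-w^t(x)}\le A\theta_t,\\
&\norm{\gamma^{t+1}-\gamma^t}_\infty\le A\theta_t .
\end{aligned}
\end{equation}
By \eqref{eq:sep} and \eqref{eq:length}, $\sum_t\theta_t<\infty$ and $\delta_t\to0$. So the levels of an instance $I$ converge to a limit $\Gamma(I)$. Its coordinates sum to zero, and $w^t(x)\to\Gamma_k(I)$ for every $x\in X_k$. Put
\[
Y_k(I)=\sum_{x\in X_k}\sqrt{a(x)} .
\]
By \eqref{eq:basic}, moving all of $w_k$ by one unit consumes at least $Y_k/A$ of the sum $\sum_t\theta_t$. We show that $Y_k$ can be increased almost without changing $\Gamma$, and that a large $Y_k$ holds $\Gamma_k$ in place while $\Gamma_1$ is changed.

\smallskip
\emph{Step 1: the beginning of a run on an extension.}
We claim that there is $K$, depending only on $R$, with the following property. Fix $I$, consider its extensions, and let $s$ be the first time with $\theta_s\le K\mu$. As $\mu\to0$, with $N$ arbitrary,
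\begin{equation}\label{eq:step1}
w^s(x)\to\Gamma_k(I)\ \text{ for all $k$ and all old $x\in X_k$},\qquad\gamma^s\to\Gamma(I).
\end{equation}

Let $E_t$ be $\delta_t$ minus the gain of $G$. By \eqref{eq:pyth} applied to the batch $G$, and by \eqref{eq:sep}, we have $0\le E_t\le n_I\theta_t^2$. An update in $G$ does not change $E_t$. An update of an old atom changes the gain of $G$ by at most $A\mu\theta_t$, by \eqref{eq:basic}. Take $K$ to be twice this constant. Then an old update at a time $t<s$ decreases $E_t$ by at least $\theta_t^2/2$. Applying \eqref{eq:loj} to $2E_t$ gives, for every $T$,
\begin{equation}\label{eq:oldsteps}
\sum_{T\le t<s,\ L_t\text{ old}}\theta_t\le4\sqrt{n_I\delta_T}.
\end{equation}

Fix $T$ and let $\mu\to0$. Along subsequences, the old coordinates up to time $T$ converge to those of a run on $I$. Indeed, $G$ contributes $O(\mu)$ to the levels and has gain $O(\mu)$. So it can be selected only when the limiting run has already reached the solution and is stationary. By \eqref{eq:sep}, $\delta_T$ converges to its value $\delta_T(I)$ for $I$.

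If $s<T$ along the subsequence, then $\theta_s\to0$ shows that the limiting run is at the solution at time $s$. In this case $w^s(x)\to\Gamma_k(I)$. Otherwise, \eqref{eq:basic} and \eqref{eq:oldsteps} give
\[
\limsup\,\abs{w^s(x)-w^T(x)}\le A\sqrt{n_I\delta_T(I)/a(x)} .
\]
As $T\to\infty$, the right side tends to zero, and the value $w^T(x)$ for $I$ tends to $\Gamma_k(I)$, uniformly over runs by \eqref{eq:sep}. This proves the first limit in \eqref{eq:step1}. The second follows because $w$ is bounded on $G$.

\smallskip
\emph{Step 2: increasing $Y_k$.}
Let $k\in\{2,3\}$ and $f>0$. Extend $I$ in $X_k$ with $\mu\to0$ and $N\mu\to f^2$. Then $Y_k$ tends to $Y_k(I)+f$, and the other two $Y_l$ do not change. By \eqref{eq:sep}, $\delta_t\le(n_I+N)\theta_t^2$ for all $t$. Hence \eqref{eq:length} gives
\[
\sum_{t\ge s}\theta_t\le2(n_I+N)\theta_s\le2K(n_I+N)\mu\longrightarrow2Kf^2 .
\]
By \eqref{eq:basic} and \eqref{eq:step1}, some extension increases $Y_k$ by at least $f/2$ and changes $\Gamma$ by at most $Af^2$. The constant $A$ does not depend on $I$. Given $y>0$, repeat this $\lceil2y/f\rceil$ times. The total change of $\Gamma$ tends to zero with $f$. So $Y_k$ can be made arbitrarily large, with the other $Y_l$ fixed and with an arbitrarily small change of $\Gamma$.

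\smallskip
\emph{Step 3: prescribing $\Gamma_1$.}
Let $\{k,l\}=\{2,3\}$ and $w_*\in\{0,-\beta\}$. Let $I'$ extend $I$ in $X_1$ by a group $G$ of cost $-w_*$, and put $Y=Y_1(I)+Y_l(I)$. As long as no atom of $G$ has been updated, $g$ has a common value $g_G$ on $G$. Subtracting the identities \eqref{eq:balance} for $X_1$ and $X_l$, and using \eqref{eq:basic} on the old atoms, we get $\mu\abs{e^{g_G}-1}\le AY\theta_t$. Thus the gain of $G$ satisfies
\begin{equation}\label{eq:driver}
\mu\psi(g_G)\le AY^2\theta_t^2/\mu .
\end{equation}
Choose $N>AY^2/\mu$, with the constant of \eqref{eq:driver}. Then each atom of $G$ has gain less than $\theta_t^2$ whenever $\theta_t>0$. So $w=w_*$ on $G$ forever, and
\[
\Gamma_1(I')=w_* .
\]

By \eqref{eq:sep} and \eqref{eq:driver}, $\delta_t\le(n_I+AY^2/\mu)\theta_t^2$ for all $t$. At the time $s$ of Step 1 we also have $\delta_s\le n_IK^2\mu^2+A\mu$. Hence \eqref{eq:length} gives $\sum_{t\ge s}\theta_t\le AY+o(1)$ as $\mu\to0$. Each step changes one atom, so by \eqref{eq:basic},
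\[
\sum_{x\in X_k}\sqrt{a(x)}\,\abs{\Gamma_k(I')-w^s(x)}\le AY+o(1).
\]
With \eqref{eq:step1} this yields
\[
\abs{\Gamma_k(I')-\Gamma_k(I)}\le A\,\frac{Y_1(I)+Y_l(I)}{Y_k(I)}+o(1).
\]

\smallskip
\emph{Step 4: the ratchet.}
Apply Step 2 and then Step 3. From any generic instance we obtain another one in which $\Gamma_1$ has a prescribed value in $\{0,-\beta\}$, while a prescribed one of $\Gamma_2,\Gamma_3$ has changed arbitrarily little. The coordinates of $\Gamma$ sum to zero. So, up to arbitrarily small errors, we can perform the moves
\[
(0,u,-u)\ \longrightarrow\ (-\beta,u+\beta,-u)\ \longrightarrow\ (0,u+\beta,-u-\beta).
\]
Start from zero cost and uniform marginals on one, two and three atoms, where $\Gamma=0$. Finitely many repetitions give $\Gamma_2>R$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
By Proposition~\ref{prop:levels}, some generic instance has $\abs{\gamma_k^t}>2R+1$ for some $k$ and $t$. Take $t$ minimal, so that $\theta_0,\dots,\theta_{t-1}>0$. Extend the instance in $X_k$ by one atom with initial value $w=0$ and weight $\mu$, and call the result $I$. For small $\mu$ this atom is not selected before time $t$, and still $\abs{\gamma_k^t}>2R+1$.

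Both $0$ and $\gamma_k^t$ lie between the minimum and the maximum of $w^t$ on $X_k$. These therefore differ by more than $2R+1$. By Lemma~\ref{lem:ties}, the same holds for every run of \eqref{eq:alg} on $I^\tau$. Then $\max v_k^t-\min v_k^t>2R$, which implies $\norm{\oplus_lv_l^t}_\infty>R$.
\end{proof}

\section{Logarithmic growth}\label{app:log}

After relabeling the marginals, we may assume $\tau_2,\tau_3\ge2$. We first build a separable instance that swings about $J$ times using $e^{O(J)}$ atoms, and in which marginals $2$ and $3$ are always tied. We then perturb the cost so that the greedy rule itself resolves each tie in the desired way.

Let $Q=100$, $J\ge3$ and $Z=\sum_{i=0}^{J+1}Q^{-i}\in(1,2)$. In the instance $I$, the sets $X_2$ and $X_3$ are single atoms, and $X_1=G_0\cup\dots\cup G_{J+1}$. The group $G_i$ has $Q^{3i}$ atoms of weight $\alpha_i=Q^{-4i}/Z$, so its total weight is $\mu_i=Q^{-i}/Z$. Its cost is $0$ for even $i$ and $\beta$ for odd $i$. We denote by $\omega_i\in\{0,-\beta\}$ the initial value of $w$ on $G_i$.

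Put $z=-\gamma_2-\gamma_3$, so that $g=w-z$ on $X_1$ and $\sigma=\gamma_1-z$. An update of $x\in X_1$ sets $w(x)$ to $z$. An update in $X_2$ or $X_3$ has gain $\psi(\sigma)$ and sets $z$ to $\gamma_1$. We call it a \emph{normalization}. By induction, $z$, $\gamma_1$ and the values of $w$ on $X_1$ stay in $[-\beta,0]$. Hence $\abs g\le\beta<1$ for all atoms. On this range $g^2/3\le\psi(g)\le g^2$ and $\abs g/2\le\abs{e^g-1}\le2\abs g$. For Greenkhorn on $I$ it follows that
\begin{equation}\label{eq:four}
\abs{r^t(x)-a(x)}\le4\sqrt{a(x)}\,\theta_t,\qquad\abs{e^{\sigma^t}-1}\le4\theta_t,\qquad\abs{e^{\sigma^{t+1}}-e^{\sigma^t}}\le4\theta_t .
\end{equation}

We keep the name $G_i$ for the corresponding group of $I^\tau$. Let $t_i$ be the first time at which an atom of $G_i$ is selected. Different groups have different weights, so the correspondence of Lemma~\ref{lem:ties} preserves these times as long as $\theta_t>0$.

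\begin{lemma}\label{lem:osc}
There is $T_0$ such that every run on $I^\tau$ has $t_1<\dots<t_J\le T_0$ and $t_J<t_{J+1}$. Moreover, $\theta_t>0$ for $t\le t_J$, and $\abs{z^{t_i}-\omega_i}\le\beta/8$ for $1\le i\le J$.
\end{lemma}

\begin{proof}
It suffices to consider Greenkhorn on $I$. Let $T=\min\{t_J,t_{J+1}\}$. For $t\le T$, one of the last two groups has $\abs g\ge\beta/2$, so $\theta_t^2\ge\alpha_{J+1}\beta^2/12$. Since $\sum_t\theta_t^2\le\delta_0$, the time $T$ is bounded by a constant $T_0$.

Let $i\ge1$ with $t_i\le T$. At time $t=t_i$, the function $g$ has the constant value $g_i=\omega_i-z^t$ on $G_i$, and $\theta_t\le\sqrt{\alpha_i}\,\abs{g_i}$. Isolate $G_i$ in the identity \eqref{eq:balance} for $X_1$. Use \eqref{eq:four} for $\sigma$ and for the earlier groups, and $\abs g\le\beta$ for the later groups. This gives
\[
\frac{\mu_i\abs{g_i}}2\le4\theta_t\Big(1+\sum_{l<i}\frac{Q^l}{\sqrt Z}\Big)+2\beta\sum_{l>i}\mu_l
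\le\frac{16\mu_i\abs{g_i}}Q+\frac{4\beta\mu_i}Q ,
\]
and hence $\abs{g_i}\le\beta/8$. If $G_{i-1}$ had not been selected before, its atoms would have $\abs g\ge7\beta/8$ and a larger gain than those of $G_i$. So $t_{i-1}<t_i$. It follows that $T=t_J$, and all the claims hold.
\end{proof}

For a run on $I^\tau$, let $p^t=a_1e^{w_1^t-\gamma_1^t}\in\R^{X_1}$ be the first marginal of $\pi^t$, scaled to mass one. Let $W_i$ be the subspace of vectors whose restriction to $G_i\cup\dots\cup G_{J+1}$ is a multiple of that of $p^0$. Then $W_1\subset W_2\subset\cdots$, and $p^t\in W_i$ for $t\le t_i$.

\begin{lemma}\label{lem:detect}
Let $1\le i<J$, and let $t\in(t_i,t_{i+1})$ be the time of a normalization. Then $p^t\notin W_i$. If there is an earlier normalization and $t'$ is the time of the last one, then $p^t-p^{t'}\notin W_i$.
\end{lemma}

\begin{proof}
Let $x\in G_i$ be selected at time $t_i$, and let $x^*\in G_{J+1}$. The linear form
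\[
\Phi(p)=\frac{p(x)}{a(x)}-e^{\omega_i-\omega_{J+1}}\frac{p(x^*)}{a(x^*)}
\]
vanishes on $W_i$, and $\Phi(p^s)=(e^{w^s(x)}-e^{\omega_i})e^{-\gamma_1^s}$ for $s\le t_J$. We have $z^{t_i}\ne\omega_i$ because $\theta_{t_i}>0$. Every new value of $z$ up to time $t_J$ is a value of $\gamma_1$. It lies in $(-\beta,0)$, because the last two groups still have their initial values. So $w^s(x)\ne\omega_i$ and $\Phi(p^s)\ne0$ for $t_i<s\le t_J$. This proves the first claim, and also the second when $t'<t_i$.

Let $t'>t_i$ and suppose that $\Phi(p^t)=\Phi(p^{t'})$. Between the two normalizations $z=\gamma_1^{t'}$, and $\gamma_1^t-\gamma_1^{t'}=\sigma^t\ne0$. So $w(x)$ must have changed in between, from some value $w'$ to $z$. With $g=w'-z\ne0$, the assumed equality gives
\[
\abs{e^{\sigma^t}-1}=\frac{\abs{e^z-e^{w'}}}{\abs{e^{w'}-e^{\omega_i}}}\ge\frac{e^{-1}\abs g}{1-e^{-1}}\ge\frac{\abs g}2 .
\]
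The batch that contained $x$ had gain $\alpha_i\psi(g)$, and gains in $X_1$ do not increase between normalizations. Hence $\theta_{t-1}\le\sqrt{\alpha_i}\,\abs g$. Now \eqref{eq:four} gives $\abs{e^{\sigma^t}-1}\le8\theta_{t-1}\le8Q^{-2}\abs g$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Put $k(i)=2$ for even $i$ and $k(i)=3$ for odd $i$. Call a run on $I^\tau$ \emph{alternating} if, for $1\le i<J$, every normalization in $(t_i,t_{i+1})$ is performed in $X_{k(i)}$. By Lemma~\ref{lem:osc}, such a run has
\begin{equation}\label{eq:drift}
\gamma_2^{t_J}-\gamma_2^{t_1}=\sum_{1\le i<J,\ i\text{ even}}(z^{t_i}-z^{t_{i+1}})\ge\frac{3\beta}4\Big\lfloor\frac{J-1}2\Big\rfloor .
\end{equation}

\emph{Step 1: two vectors that detect the current swing.}
For $1\le i<J$, consider all vectors $p^t$ and $p^t-p^s$ that do not belong to $W_i$, over all runs on $I^\tau$ and all $s,t\le T_0$. There are finitely many of them. So there is $\phi_i\in\R^{X_1}$ orthogonal to $W_i$ and to none of these vectors. For a large number $K$, put
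\[
\rho_k=\sum_{1\le i<J,\ k(i)=k}K^i\phi_i\qquad(k=2,3).
\]
Let $F_k^t=\scalarp{\rho_k,p^t-p^s}$, where $s<t$ is the last time at which $X_k$ was selected. If there is no such time, let $F_k^t=\scalarp{\rho_k,p^t}$.

Consider a normalization at $t\in(t_i,t_{i+1})$, and suppose that the earlier normalizations in this interval were performed in $X_{k(i)}$. All $p^s$ with $s\le t$ lie in $W_{i+1}$, so the $\phi_l$ with $l>i$ contribute to neither $F_2^t$ nor $F_3^t$. The last selection of $X_{k(i)}$, if any, is either the preceding normalization or earlier than $t_i$. In every case Lemma~\ref{lem:detect} shows that $K^i$ has a nonzero coefficient in $F^t_{k(i)}$. For the other index $k'\in\{2,3\}$ we have $F_{k'}^t=O(K^{i-1})$. We fix $K$ so large that, in all of these finitely many situations,
\begin{equation}\label{eq:F}
\abs{F_{k(i)}^t}>\abs{F_{k'}^t}.
\end{equation}

\emph{Step 2: perturbing the cost.}
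In $I^\tau$ the marginals $a_2$ and $a_3$ are uniform on $\tau_2\ge2$ and $\tau_3\ge2$ atoms. For $k=2,3$ choose $\zeta_k\in\R^{X_k}$ with mean $0$ and variance $1$ under $a_k$. Define
\[
c^\epsilon_j=c(j_1)+\epsilon\big(B-\rho_2(j_1)\zeta_2(j_2)-\rho_3(j_1)\zeta_3(j_3)\big),
\]
with $B$ large enough to make the bracket nonnegative. Then $0\le c^\epsilon\le\kappa$ for small $\epsilon>0$.

Take runs for $c^\epsilon$ along a sequence $\epsilon\to0$, with the same batches up to time $T_0$. These batches begin a run on $I^\tau$, to which $p^t$, $t_i$ and $F_k^t$ now refer. Up to time $t_J$, each batch in $X_2$ or $X_3$ is the whole marginal, since in the limit all its atoms have the same positive gain. For $k=2,3$, expanding \eqref{eq:g} in the perturbed run gives
\[
g_k^t=v_k^t+\epsilon\scalarp{\rho_k,p^t}\zeta_k+\text{const}+o(\epsilon),
\]
where ``const'' denotes a constant vector on $X_k$. Now $v_k^t$ is either zero or was set by the last update of $X_k$, which made $g_k$ vanish. Therefore $g_k^t=\epsilon F_k^t\zeta_k+\text{const}+o(\epsilon)$ for $t\le t_J$. By \eqref{eq:mass}, the gain of $X_k$ in the perturbed run is
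\[
\psi(\log\norm{\pi^t}_1)+\tfrac12\epsilon^2(F_k^t)^2+o(\epsilon^2).
\]
The first term is exactly the same for $k=2$ and $k=3$. By \eqref{eq:F} and induction over the normalizations, the limiting run is alternating.

There are finitely many sequences of batches up to time $T_0$. Hence we can fix $\epsilon>0$ so small that every run for $c^\epsilon$ uses, up to time $T_0$, the batches of an alternating run on $I^\tau$, and has potentials within $1/2$ of those of that run.

\smallskip
\emph{Step 3: an atom that is left behind.}
Add to $X_3$ an atom $y^*$ of weight $\mu$, copy its slice of the cost from another atom, and multiply the other weights on $X_3$ by $1-\mu$. We pass to limits of runs once more. For small $\mu$, the batches of every run up to time $T_0$, with $y^*$ removed, are those of a run for $c^\epsilon$, and the other potentials differ by at most $1/2$. Up to time $t_J$, each batch in $X_3$ contains all $\tau_3$ original atoms, so it has no room for $y^*$.

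Thus $v^t(y^*)=0$ for $t\le t_J$, and likewise $v^t(x^*)=0$ for $x^*\in G_{J+1}$. For any $y\in X_2$, the entry of $\oplus_kv_k^t$ at $(x^*,y,y^*)$ is then $v^t(y)$. This is within $1$ of the level $\gamma_2^t$ of an alternating run. Comparing the times $t_1$ and $t_J$ in \eqref{eq:drift}, we obtain
\[
M\ge\frac{3\beta}8\Big\lfloor\frac{J-1}2\Big\rfloor-1 .
\]

The first marginal has at most $2\tau_1\cdot10^{6(J+1)}$ atoms. The sizes of all other marginals, including those added when $m>3$, depend only on $\tau$. Choose the largest $J$ with $2\tau_1\cdot10^{6(J+1)}\le n$. Then
\[
M\ge\frac{\beta\log n}{32\log10}-O(1).
\]
Since $32\log10<74$ and $\beta>\frac34\min\{\kappa,1\}$, the claim follows for large $n$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AWR2017}
J.~Altschuler, J.~Weed and P.~Rigollet,
Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration,
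in \emph{Advances in Neural Information Processing Systems} 30 (2017).

\bibitem{AJKPV2021}
N.~Anari, V.~Jain, F.~Koehler, H.~T.~Pham and T.-D.~Vuong,
Entropic independence I: modified log-Sobolev inequalities for fractionally log-concave distributions and high-temperature Ising models,
\emph{arXiv:2106.04105} (2021).

\bibitem{ASA2026}
B.~Augustino, Y.~Sun, A.~Acharya, S.~Chakrabarti, J.~L.~Kim, S.~H.~Sureshbabu and C.~Che,
Faster algorithms for multimarginal optimal transport,
\emph{arXiv:2608.09513} (2026).

\bibitem{Car2022}
G.~Carlier,
On the linear convergence of the multimarginal Sinkhorn algorithm,
\emph{SIAM J. Optim.} 32 (2022) pp.~786--794.

\bibitem{Csi1975}
I.~Csisz\'ar,
$I$-divergence geometry of probability distributions and minimization problems,
\emph{Ann. Probab.} 3 (1975) pp.~146--158.

\bibitem{DG2020}
S.~Di~Marino and A.~Gerolin,
An optimal transport approach for the Schr\"odinger bridge problem and convergence of Sinkhorn algorithm,
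\emph{J. Sci. Comput.} 85 (2020).

\bibitem{DGK2018}
P.~Dvurechensky, A.~Gasnikov and A.~Kroshnin,
Computational optimal transport: complexity by accelerated gradient descent is better than by Sinkhorn's algorithm,
in \emph{Proceedings of the 35th International Conference on Machine Learning} (2018) pp.~1367--1376.

\bibitem{HS1987}
R.~Holley and D.~Stroock,
Logarithmic Sobolev inequalities and stochastic Ising models,
\emph{J. Stat. Phys.} 46 (1987) pp.~1159--1194.

\bibitem{KSP2021}
V.~Kostic, S.~Salzo and M.~Pontil,
Convergence of batch Greenkhorn for regularized multimarginal optimal transport,
\emph{arXiv:2112.00838} (2021).

\bibitem{LHCJ2022}
T.~Lin, N.~Ho, M.~Cuturi and M.~I.~Jordan,
On the complexity of approximating multimarginal optimal transport,
\emph{J. Mach. Learn. Res.} 23 (2022).

\bibitem{LHJ2019}
T.~Lin, N.~Ho and M.~I.~Jordan,
On the efficiency of entropic regularized algorithms for optimal transport,
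\emph{arXiv:1906.01437} (2019).

\bibitem{LYW2023}
J.~Luo, D.~Yang and K.~Wei,
Improved complexity analysis of the Sinkhorn and Greenkhorn algorithms for optimal transport,
\emph{arXiv:2305.14939} (2023).

\bibitem{PC2019}
G.~Peyr\'e and M.~Cuturi,
Computational optimal transport,
\emph{Found. Trends Mach. Learn.} 11 (2019) pp.~355--607.

\end{thebibliography}
\end{document}
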